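\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\RLCT}{{\rm RLCT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Gap for Learning Coefficients\\ on the Boundary of Two-Way Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the boundary of the parameter space change the learning coefficient of a
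two-way mixture model at a strictly positive table, and by how much? We answer
this for $r$ hidden states and a true table of rank $r$. In the interior of the
model, the coefficient is half the dimension of the model. We prove that on the
boundary it is larger by exactly $3$ when $r=3$, and by at least $(6r-7)/4$ and
at most $r(r-1)/2$ when $r\geq4$. Both bounds are attained for every $r\geq 4$.
The main tool is a general lower bound for real log canonical thresholds at
corners in terms of ranks of bordered Hessians. Its proof combines stationary
phase with a uniqueness theorem of Holmgren type.\\
\noindent{\bf Keywords:} learning coefficient, real log canonical threshold,
mixture model, nonnegative matrix factorization, stationary phase
\end{abstract}

\section{Introduction}

Bayesian model selection rests on marginal likelihood integrals, whose decay is
governed by Watanabe's learning coefficient \cite{W}. Lin \cite{Lin} expressed
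this number through the real log canonical threshold of the fiber over the true
distribution, and showed that the threshold is sensitive to the inequalities
defining the parameter space. His main example is the mixture of two
independence models for $3{\times}3$ tables. There the inequalities raise many
local thresholds \cite[Proposition 5.2]{Lin}. Yet at a strictly positive table
they leave no trace in the learning coefficient \cite[Theorem 5.1]{Lin}, because
they do not affect the smallest local threshold. In this paper we ask what
happens with more hidden states.

Let $\MM$ be the mixture of $r$ independence models for $m{\times}n$ tables,
where $r\le\min(m,n)$. It is the image of the map
$$
p:\Omega=\Delta_{r-1}\times(\Delta_{m-1})^r\times(\Delta_{n-1})^r\to\Delta_{mn-1},
\qquad p_{ij}=\sum_{h=1}^r t_h\,a_{ih}\,b_{hj}.
$$
The dimensions of $\Omega$ and of $\MM$ are
$$
d=r(m+n-1)-1,\qquad d_0=r(m+n-r)-1=d-r(r-1).
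$$
Fix a smooth positive prior on $\Omega$ and a true distribution $q\in\MM$ with
positive entries. For a sample of size $N$ with relative frequencies $\hat q$,
the marginal likelihood $Z(N)$ satisfies \cite[\S6]{W}
$$
\log Z(N)=N\sum_{i,j}\hat q_{ij}\log q_{ij}-\lambda\log N+(\theta-1)\log\log N+O_p(1).
$$
By \cite[Theorem 1.2]{Lin}, the \emph{learning coefficient} $\lambda$ and its
multiplicity $\theta$ are given by
$(2\lambda,\theta)=\RLCT_\Omega\langle p-q\rangle$, that is, by the smallest pole
of $\int_\Omega|p(\omega)-q|^{-z}d\omega$ and its order.

We study the case where $q$ has rank $r$, so that no hidden state is
superfluous. Let $\partial\MM$ be the boundary of $\MM$ inside the variety of
matrices of rank at most $r$ whose entries sum to one. This boundary is often met
in practice. In simulations of Kubjas, Robeva and Sturmfels with random
$8{\times}8$ tables and $r=4$, it contained the maximum likelihood estimate in
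$95\%$ of the cases \cite[Table 1]{KRS}. Our first main theorem says that the
learning coefficient jumps there, and that the jump is never small.

\begin{thm}\label{thm:gap}
Let $q\in\MM$ have positive entries and rank $r$.
\begin{enumerate}
\item[a.] If $q\notin\partial\MM$, then $(\lambda,\theta)=(d_0/2,1)$. For $r\le2$,
this is the only case.
\item[b.] If $q\in\partial\MM$ and $r=3$, then $(\lambda,\theta)=(d_0/2+3,1)=(d/2,1)$.
\item[c.] If $q\in\partial\MM$ and $r\ge4$, then
$$
\frac{d_0}{2}+\frac{6r-7}{4}\;\le\;\lambda\;\le\;\frac{d_0}2+\frac{r(r-1)}2=\frac d2 .
$$
\item[d.] For every $r\geq4$, the lower bound in (c) is attained whenever
$m,n\ge r+6$, and the upper bound is attained whenever $m,n$ are large enough.
\end{enumerate}
\end{thm}

Part (a) is essentially known. Aoyagi and Watanabe \cite{AW} computed the learning
coefficients of matrix factorization without sign constraints, and Hayashi
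\cite{Hay} carried their formula over to latent Dirichlet allocation. Recently,
Hayashi, Maeda and Esaki \cite{HME} proved the analog of (a) for nonnegative matrix
factorization, assuming that the true matrix has strictly positive factors. That
assumption fails exactly on $\partial\MM$ (Lemma \ref{lem:interior}). The geometry of
$\partial\MM$ was described for $r=3$ by Mond, Smith and van Straten \cite{MSS} and
in \cite{KRS}, and part (b) rests on a rigidity phenomenon found in \cite{MSS}. Krone and Kubjas
\cite{KK} showed that this rigidity fails for $r\geq4$. To our knowledge, learning
coefficients at these boundary points have not been studied before. We do not
treat tables of rank less than $r$, nor do we list the values that occur between
the two bounds in (c).

The lower bound in (c) must cope with arbitrarily many active inequalities, which
may be dependent and tangent to high order. Instead of resolving their
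singularities, we prove a general estimate that needs only two derivatives. Let
$f_1,\ldots,f_k$ be smooth real functions vanishing at $0\in\R^\ell$. A
\emph{multiplier} is a nonzero vector $\nu\in\R^k_{\ge0}$ with
$\sum_i\nu_i\nabla f_i(0)=0$. Its \emph{bordered Hessian} is
$$
\begin{pmatrix}\sum_i\nu_i\nabla^2f_i(0)&G^T\\ G&0\end{pmatrix},
$$
where the rows of $G$ are the gradients $\nabla f_i(0)$ for which $\nu_i>0$.

\begin{thm}\label{thm:hessian}
Suppose that $f_1,\ldots,f_k$ are not simultaneously positive at any point near
$0$, and that the bordered Hessian of every multiplier has rank at least $\rho$.
Then there is a neighborhood $U$ of $0$ such that, for every $\beta<\rho/2$,
$$
\vol\{x\in U: f_1(x)\ge-\eps,\ldots,f_k(x)\geq-\eps\}=O(\eps^\beta)
\qquad(\eps\to0^+).
$$
In particular, if the $f_i$ are analytic, the threshold at the origin of the ideal
$\langle y_1-f_1(x),\ldots,y_k-f_k(x)\rangle$ over $\R^\ell\times\R^k_{\geq0}$ is at
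least $k+\rho/2$.
\end{thm}

Without the inequalities $y_i\geq0$ this threshold is $k$. So the theorem
quantifies, for a smooth fiber touching a corner, Lin's principle that a boundary
can only raise the threshold \cite[Proposition 3.3]{Lin}. For $k=1$ it follows
from the Morse lemma with parameters. The difficulty for larger $k$ is that
the multiplier need not be unique, and no single multiplier need have a Hessian of
one sign on the feasible directions.

Section \ref{sec:fact} translates the learning coefficient into a volume of almost
nonnegative factorizations. Section \ref{sec:hess} proves Theorem
\ref{thm:hessian}. In Section \ref{sec:stress} we use Perron--Frobenius theory to
show that the positivity of $q$ forces $\rho\geq6r-7$. Section \ref{sec:apps}
constructs the extremal tables and transfers the results to related models.

Throughout, inequalities between matrices are entrywise, $I$ is the identity
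matrix, $\one$ is the all-ones vector, and $e_h$ is a standard basis vector. The
letters $c,C$ denote positive constants, and $\asymp$ means equality up to bounded
positive factors as $\eps\to0^+$. As in \cite{Lin}, we write
$(\lambda_1,\theta_1)>(\lambda_2,\theta_2)$ if $\lambda_1>\lambda_2$, or if
$\lambda_1=\lambda_2$ and $\theta_1<\theta_2$.

\section{Thresholds and Nonnegative Factorizations}\label{sec:fact}

In this section, we reduce the computation of $(\lambda,\theta)$ to a volume
estimate in $GL_r(\R)$. We will use the following form of the threshold. If analytic
functions $f=(f_1,\ldots,f_k)$ generate an ideal with threshold $(\lambda',\theta')$
over a polytope $\Omega$, then
\begin{equation}\label{eq:vol}
\vol\{\omega\in\Omega:|f(\omega)|\le\eps\}\asymp\eps^{\lambda'}|\log\eps|^{\theta'-1}.
\end{equation}
See \cite[Theorem 7.1]{W}, or apply Karamata's Tauberian theorem to
\cite[Theorem 2.10]{Lin}.

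From now on, $q\in\MM$ is positive of rank $r$. A \emph{factorization} of $q$ is a
pair of nonnegative matrices $A\in\R^{m\times r}$, $B\in\R^{r\times n}$ with $AB=q$.
Both have rank $r$, and neither has a zero row or column. Setting $A=(a_{ih})$ and
$B=(t_hb_{hj})$ identifies $p^{-1}(q)$ with the set of factorizations modulo the
rescalings $(AD,D^{-1}B)$ by positive diagonal matrices $D$. Every pair of real
matrices of these sizes with product $q$ equals $(Ag,g^{-1}B)$ for a unique
$g\in GL_r(\R)$.

Let $\VV$ be the zero set of $p-q$ in the affine span of $\Omega$. Multiplication of
full rank matrices is a submersion onto the manifold of rank $r$ matrices. Hence,
near $\VV$, the map $p$ is a submersion onto the $d_0$-dimensional manifold of rank
$r$ matrices with entry sum one, and $\VV$ is a manifold of dimension $r^2-r$. The
next lemma is familiar from \cite{MSS,KRS,KK}.

\begin{lem}\label{lem:interior}
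We have $q\notin\partial\MM$ if and only if $q$ has a factorization with $A>0$ and
$B>0$.
\end{lem}
\begin{proof}
If such a factorization exists, then $q\notin\partial\MM$ because submersions are open.
Conversely, suppose $q\notin\partial\MM$. For small $\eta>0$, consider the positive
doubly stochastic matrix
\begin{equation}\label{eq:K}
K_m=(I+\eta\one\one^T)/(1+m\eta)\in\R^{m\times m}.
\end{equation}
The matrix $K_m^{-1}qK_n^{-1}$ is close to $q$, with rank $r$ and entry sum one. So it
has a factorization $(A,B)$, and $(K_mA,BK_n)$ is a positive factorization of $q$.
\end{proof}

Given a factorization $(A,B)$ and $\eps\geq0$, define
$$
F_\eps=\{g\in GL_r(\R): Ag\ge-\eps,\ g^{-1}B\ge-\eps\}.
$$
The \emph{constraints} are those entries of $Ag$ and $g^{-1}B$ which vanish at
$g=I$. The other entries are positive near $I$ and play no role there.

\begin{prop}\label{prop:reduce}
Let $\beta\ge0$.
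\begin{enumerate}
\item[a.] If for every factorization there is a neighborhood $U$ of $I$ with
$\vol(U\cap F_\eps)=O(\eps^\beta)$, then $(2\lambda,\theta)\ge(d_0+\beta,1)$.
\item[b.] If some factorization satisfies $\vol(U\cap F_\eps)\ge c_U\eps^\beta$ for
every neighborhood $U$ of $I$ and all small $\eps$, then
$(2\lambda,\theta)\le(d_0+\beta,1)$.
\end{enumerate}
The volumes may be taken either in $GL_r(\R)$ or in the slice of matrices with
unit diagonal.
\end{prop}
\begin{proof}
Let $\VV_\eps\subset\VV$ be the set where all coordinates $t_h,a_{ih},b_{hj}$ are at
least $-\eps$. These sets are compact and decrease to $p^{-1}(q)$. Near $p^{-1}(q)$,
the function $|p-q|$ is comparable to the distance from $\VV$. Let $T_\eps$ be the
normal tube of radius $\eps$ over $\VV_\eps$, so that
$\vol T_\eps\asymp\eps^{d_0}\vol\VV_\eps$, and let
$\Omega_\eps=\{\omega\in\Omega:|p(\omega)-q|\le\eps\}$.

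Projecting to the nearest point of $\VV$ shows that $\Omega_\eps\subset T_{C\eps}$.
Conversely, all coordinates are at least $-2\eps$ on $T_\eps$. Hence the homothety of
ratio $1-C\eps$ about the barycenter of $\Omega$ maps $T_\eps$ into
$\Omega_{C'\eps}$. By \eqref{eq:vol}, we obtain
\begin{equation}\label{eq:fibervol}
\vol\VV_\eps\asymp\eps^{2\lambda-d_0}|\log\eps|^{\theta-1}.
\end{equation}
Now fix a factorization. Normalizing $(Ag,g^{-1}B)$ defines a submersion from a
neighborhood of $I$ to $\VV$, which restricts to a local diffeomorphism on the
slice. Under this map the $t_h$ stay positive, while the $a_{ih}$ and $b_{hj}$ become
the entries of $Ag$ and $g^{-1}B$ times positive analytic functions. So $\VV_\eps$
corresponds locally to $F_\eps$, up to multiplying $\eps$ by constants. Part (b)
follows from \eqref{eq:fibervol}. So does part (a), after covering the compact set
$p^{-1}(q)$ by finitely many such neighborhoods.
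\end{proof}

Following Krone and Kubjas \cite{KK}, we call an $r{\times}r$ matrix $X$ with zero
diagonal a \emph{motion} of $(A,B)$ if every constraint has nonnegative derivative
at $I$ in the direction $X$. This means that
$$
(AX)_{ih}\ge0\ \text{ when }A_{ih}=0,\qquad (XB)_{hj}\le0\ \text{ when }B_{hj}=0.
$$
The factorization is \emph{infinitesimally rigid} if its only motion is $X=0$.

\begin{cor}\label{cor:rigid}
We always have $\lambda\le d/2$. Equality holds if and only if every factorization
of $q$ is infinitesimally rigid, and then $\theta=1$.
\end{cor}
\begin{proof}
We apply Proposition \ref{prop:reduce} in the slice, which has dimension $d-d_0$.
Since $F_\eps$ contains a ball of radius $c\eps$, we get $\lambda\le d/2$. If $(A,B)$ is
infinitesimally rigid, then by compactness of the unit sphere, for each small $X$
some constraint is at most $-c|X|$ at $I+X$. So $U\cap F_\eps$ lies in a ball of
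radius $C\eps$ when $U$ is small. If instead $X\ne0$ is a motion, then $F_\eps$ contains
$I+tX+Y$ for $0\le t\le c\sqrt\eps$ and $|Y|\le c\eps$, which gives $2\lambda\le d-1/2$.
\end{proof}

\section{Bordered Hessians and Unique Continuation}\label{sec:hess}

In this section, we prove Theorem \ref{thm:hessian}. The idea is to push Lebesgue
measure forward by the $f_i$ and to magnify the result at the origin. If the volume
bound failed, we would obtain a nonzero limit which vanishes on the positive
orthant and whose Fourier transform vanishes on a slightly larger cone. No such
measure exists. We begin with a standard estimate.

\begin{lem}\label{lem:phase}
Let $\Phi_\tau(z)$ be a smooth real function of $(\tau,z)$, and let $\psi(z)$ be smooth
with compact support. Suppose that the Hessian of $\Phi_0$ has rank at least $\rho$
at each critical point in $\supp\psi$. Then
$\int e^{\ii t\Phi_\tau(z)}\psi(z)\,dz=O(t^{-\rho/2})$ as $t\to\infty$, uniformly for
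$\tau$ near $0$.
\end{lem}
\begin{proof}
By a partition of unity, we may work near one point. If it is not critical,
integration by parts gives rapid decay \cite[Theorem 7.7.1]{Hor}. Otherwise, choose
linear coordinates so that the Hessian in the first $\rho$ of them is nondegenerate.
Apply stationary phase with parameters \cite[Theorem 7.7.6]{Hor} in these $\rho$
variables, and then integrate over the others.
\end{proof}

The next lemma is a variant of the microlocal form of Holmgren's uniqueness theorem
\cite[\S8.5]{Hor}. For positive measures, the usual argument by Gaussian transforms
\cite{Sj} is short enough to give in full. We write
$\hat\sigma(\xi)=\int e^{\ii\xi\cdot u}d\sigma(u)$, in the sense of tempered
distributions.

\begin{lem}\label{lem:holmgren}
Let $\Gamma\subset\R^k$ be an open cone containing $\R^k_{\ge0}\setminus\{0\}$, and let
$\sigma$ be a positive measure on $\R^k$ of polynomial growth. If
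$\sigma(\R^k_{>0})=0$ and $\hat\sigma$ vanishes on $\Gamma$, then $\sigma=0$.
\end{lem}
\begin{proof}
Suppose $\sigma\neq0$. Choose $\eta>0$ so that $\Gamma$ contains every vector whose
largest coordinate is $1$ and whose smallest is at least $-\eta$. Let
$\phi:\R\to\R$ be smooth and convex with $\phi'=-1$ on $(-\infty,0]$ and $\phi'=\eta$ on
$[1,\infty)$. The function $\Psi(u)=\sum_i\phi(u_i)$ tends to infinity with $|u|$, so it
attains its minimum over $\supp\sigma$ at some point $u^*$. Some coordinate of $u^*$ is
nonpositive, so $-\nabla\Psi(u^*)\in\Gamma$. Since $\phi''$ is bounded, on $\supp\sigma$ we have
$$
0\le\Psi(u)-\Psi(u^*)\le\nabla\Psi(u^*)\cdot(u-u^*)+C|u-u^*|^2.
$$
Translate $u^*$ to the origin, which does not change $\supp\hat\sigma$, and let
$\nu\in\Gamma$ be a small positive multiple of $-\nabla\Psi(u^*)$. Then
$0\in\supp\sigma$ and $\nu\cdot u\le|u|^2/4$ on $\supp\sigma$.

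For $t\ge1$, consider the entire function
$$
G_t(w)=\int\exp\big(-t|u|^2/2+tw\,\nu\cdot u\big)\,d\sigma(u).
$$
On the strip $0\le{\rm Re}\,w\le1$, it is bounded by $\int e^{-|u|^2/4}d\sigma$,
independently of $t$. For real $y$, we have
$$
G_t(\ii y)=(2\pi t)^{-k/2}\big\langle\hat\sigma,\ e^{-|\xi-ty\nu|^2/(2t)}\big\rangle .
$$
If $1\le y\le2$, then $\Gamma$ contains the ball of radius $2ct$ about $ty\nu$. So we may
multiply the Gaussian by a cutoff, a fixed smooth function of $(\xi-ty\nu)/t$, that
equals $1$ outside this ball and vanishes on the concentric ball of radius $ct$.
Each Schwartz seminorm of the product is exponentially small in $t$. Thus
$|G_t|=O(e^{-c_1t})$ on the segment $[\ii,2\ii]$ for some $c_1>0$.

The function $\log|G_t|$ is subharmonic on the rectangle $[0,1]+\ii[-3,3]$, and this
segment has positive harmonic measure at $1/2$. Hence $G_t(1/2)=O(e^{-c_2t})$ for some
$c_2>0$. On the other hand, for every $\delta>0$,
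$$
G_t(1/2)\ge\sigma(\{|u|<\delta\})\,e^{-t(\delta^2+\delta|\nu|)/2},
$$
and the first factor is positive. For small $\delta$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hessian}]
For nonempty $J\subset\{1,\ldots,k\}$, let $f_J=(f_j)_{j\in J}$ and
$\Phi_J(x,\xi)=\xi\cdot f_J(x)$. Call $(x,\xi)$ \emph{good} if it is not a critical point
of $\Phi_J$, or if the Hessian of $\Phi_J$ in all the variables $(x,\xi)$ has rank at
least $\rho$ there. This condition is open and invariant under positive scaling of
$\xi$. If $\xi\geq0$ is nonzero and $(0,\xi)$ is critical, then $\xi$ is a multiplier, and
its bordered Hessian is a submatrix of the Hessian of $\Phi_J$. So all such points
are good. By compactness, there are a ball $U'$ about $0$ and open cones
$\Gamma_J\supset\R^J_{\ge0}\setminus\{0\}$ such that $U'\times\Gamma_J$ consists of good
points. We may assume that on $U'$ the $f_i$ are bounded by $1$ and never all
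positive. Fix a smooth function $0\le\chi\le1$, compactly supported in $U'$ and equal to
$1$ on a neighborhood $U$ of $0$.

Let $E_\eps=\{x\in U:f_i(x)\ge-\eps\text{ for all }i\}$. If the volume bound fails, there is
$0<\beta_0<\rho/2$ such that $\vol E_\eps\ge\eps^{\beta_0}$ along a sequence $\eps\to0$. Choose
$\beta<\rho/2$ and $\gamma>0$ with $\beta>0$ and $\beta(1-(k+1)\gamma)>\beta_0$.

\medskip\noindent\textbf{Step 1: Separating the scales.}
Put $\eps_l=\eps^{1-l\gamma}$. For each $x\in E_\eps$, one of the $k+1$ intervals
$(\eps_l,\eps_{l+1})$ with $0\le l\le k$ contains none of the values $f_i(x)$. The set
$J=\{j:f_j(x)\le\eps_l\}$ is nonempty, and $\|f_J(x)\|_\infty\le\eps_l$. For $i\notin J$, we have
$f_i(x)\in[\delta_i,2\delta_i]$ where $\delta_i\le1$ is one of
$\eps_{l+1},2\eps_{l+1},4\eps_{l+1},\ldots$. There are $O(|\log\eps|^k)$ possibilities for the data
$(l,J,(\delta_i))$.

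Fix a smooth function $0\le b\le1$, compactly supported in $(0,\infty)$ and equal to $1$ on
$[1,2]$. Given the data, define
$$
w(x)=\chi(x)\prod_{i\notin J}b\big(f_i(x)/\delta_i\big),\qquad
v(s)=\int_{\|f_J\|_\infty\le s}w(x)\,dx.
$$
By the pigeonhole principle, for small $\eps$ we can choose the data so that
$$
v(\eps_l)\ge c\,\eps^{\beta_0}|\log\eps|^{-k}\ge\eps_l^\beta.
$$
Passing to a subsequence, we assume that $l$ and $J$ do not depend on $\eps$.

\medskip\noindent\textbf{Step 2: Choosing the magnification.}
Let $L=2\beta/\gamma>\beta$. Choose $s\ge\eps_l$ at which $v(s)/s^L$ is at least half of its
supremum over $[\eps_l,\infty)$. Then
\begin{equation}\label{eq:doubling}
v(Rs)\le2R^Lv(s)\ \text{ for }R\ge1,\qquad
v(s)\ge\tfrac12(s/\eps_l)^L\eps_l^\beta\ge\tfrac12s^\beta.
\end{equation}
Since $v\le\vol U'$, we also get $(s/\eps_l)^L=O(\eps^{-\beta})$, that is,
$s=O(\eps^{\gamma/2}\eps_{l+1})$. In particular, $s\to0$ and $s/\delta_i=O(\eps^{\gamma/2})$.

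\medskip\noindent\textbf{Step 3: The limit measure.}
Let $\sigma_\eps$ be the image of $w(x)dx/v(s)$ under the map $x\mapsto f_J(x)/s$. It gives
mass $1$ to $[-1,1]^J$ and mass at most $2R^L$ to $[-R,R]^J$ for $R\geq1$. It gives mass $0$ to
$\R^J_{>0}$, because $f_i(x)>0$ for all $i\notin J$ whenever $w(x)>0$. Therefore a subsequence
converges, vaguely and as tempered distributions, to a positive measure $\sigma$ of
polynomial growth with $\sigma([-1,1]^J)\ge1$ and $\sigma(\R^J_{>0})=0$.

\medskip\noindent\textbf{Step 4: Its Fourier transform.}
Write $\prod_{i\notin J}b(u_i)=\int\tilde b(\zeta)e^{\ii\zeta\cdot u}d\zeta$ with $\tilde b$ a Schwartz
function; this integration is absent if $J=\{1,\ldots,k\}$. For
$\psi\in C_c^\infty(\Gamma_J)$, the number $v(s)\langle\hat\sigma_\eps,\psi\rangle$ equals
$$
\int\tilde b(\zeta)\iint\exp\Big(\frac{\ii}{s}\Big[\Phi_J(x,\xi)+\sum_{i\notin J}
\frac{s\zeta_i}{\delta_i}f_i(x)\Big]\Big)\chi(x)\psi(\xi)\,dx\,d\xi\,d\zeta .
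$$
For $|\zeta|\le\eps^{-\gamma/4}$, the coefficients $s\zeta_i/\delta_i$ tend to zero uniformly, so the
inner integral is $O(s^{\rho/2})$ by Lemma \ref{lem:phase}. The remaining $\zeta$ contribute
$O(\eps^{\rho/2})$ by the rapid decay of $\tilde b$, and $\eps\le s$. By \eqref{eq:doubling},
$\langle\hat\sigma_\eps,\psi\rangle=O(s^{\rho/2-\beta})\to0$. Thus $\hat\sigma$ vanishes on $\Gamma_J$,
contradicting Lemma \ref{lem:holmgren}. This proves the volume bound.

Finally, the set of $(x,y)\in U\times\R^k_{\ge0}$ with $|y-f(x)|\le\eps$ has volume at most
$(2\eps)^k\vol E_\eps$. So the statement about the threshold follows from \eqref{eq:vol}.
\end{proof}

\section{Stress Matrices}\label{sec:stress}

In this section, we bound the ranks of the bordered Hessians of a factorization
$(A,B)$, and we prove the first three parts of Theorem \ref{thm:gap}.

We view the constraints as functions of $X=g-I\in\R^{r\times r}$. A nonnegative
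combination of them has the form
$$
\mathcal L(g)=\tr(\Lambda Ag)+\tr(g^{-1}B\Lambda'),
$$
where $\Lambda\in\R_{\geq0}^{r\times m}$ and $\Lambda'\in\R_{\geq0}^{n\times r}$ satisfy
$\Lambda_{hi}A_{ih}=0$ and $B_{hj}\Lambda'_{jh}=0$ for all $h,i,j$. A nonzero pair
$(\Lambda,\Lambda')$ is a multiplier precisely when $\Lambda A=B\Lambda'$. Call this common
product $M$. It is nonzero and nonnegative, its diagonal vanishes, and
$$
\mathcal L(I+X)=\tr(MX^2)+O(|X|^3),\qquad M^2=\Lambda\,q\,\Lambda'.
$$
Because $q>0$, the last identity shows that
\begin{equation}\label{eq:stress}
(M^2)_{hk}>0\quad\text{whenever row $h$ and column $k$ of $M$ are nonzero.}
\end{equation}
We call any nonzero nonnegative $r{\times}r$ matrix with zero diagonal and property
\eqref{eq:stress} a \emph{stress}. The name comes from rigidity theory; an analog of
its stress matrices was called for in \cite[\S1]{KK}.

The bordered Hessian is the Hessian of $\mathcal L$ with respect to $X$ and the nonzero
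entries of $(\Lambda,\Lambda')$. Varying $\Lambda$ only as $(I+D)\Lambda$ with $D$ diagonal, we see
that its rank is at least that of the quadratic form
$$
H_M(X,D)=\tr(MX^2)+\tr(DMX).
$$

\begin{prop}\label{prop:rank}
If $M$ is an $r{\times}r$ stress, then $r\ge3$ and $\rank H_M\ge6r-7$.
\end{prop}

We need two lemmas for the proof. Eigenvalues are counted with algebraic
multiplicity, and ranks may be computed over $\C$.

\begin{lem}\label{lem:perron}
A stress has a simple eigenvalue $\alpha_1>0$ which exceeds all other eigenvalues in
modulus. Any list of its eigenvalues that contains $\alpha_1$ and sums to zero has at
least three members. In particular, it has at least three nonzero eigenvalues.
\end{lem}
\begin{proof}
Let the \emph{core} of $M$ be the set of $h$ for which both row $h$ and column $h$ are
nonzero. Only indices $l$ in the core contribute to $(M^2)_{hk}=\sum_lM_{hl}M_{lk}$. By
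\eqref{eq:stress}, the core is nonempty and the principal submatrix on it has positive
square. Deleting an index with a zero row or column does not change the nonzero
eigenvalues. So the first claim is the Perron--Frobenius theorem for this
submatrix. The second follows from the first, and the third from $\tr M=0$.
\end{proof}

\begin{lem}\label{lem:disjoint}
Let $M$ be a stress with $M^2>0$, and let $\alpha\neq0$. Suppose
$E\subset\ker(M-\alpha I)$ and $E'\subset\ker(M^T+\alpha I)$ are nonzero subspaces of $\C^r$
such that $v_hw_h=0$ for all $v\in E$, $w\in E'$ and all $h$. Then $\dim E+\dim E'\le r-3$.
\end{lem}
\begin{proof}
The supports $V,V'\subset\{1,\ldots,r\}$ of $E,E'$ are disjoint. Let $e=\dim E$. The
principal submatrix $M_V$ has trace zero, and its $\alpha$-eigenspace has dimension at
least $e$. Hence $|V|\ge e+1$. We claim that equality forces $\alpha<0$. In that case
the eigenvalues of $M_V$ are $\alpha,\ldots,\alpha,-e\alpha$, and one of them is the spectral
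radius. For $e\ge2$ this gives $\alpha<0$. For $e=1$ it shows that $\alpha$ is real. If
$\alpha>0$, then $E$ is spanned by a nonnegative vector $v$, and $\alpha^2v=M^2v>0$
contradicts $V'\ne\emptyset$. This proves the claim. In the same way,
$|V'|\ge\dim E'+1$, with equality only if $-\alpha<0$. The two equalities cannot both hold.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Lemma \ref{lem:perron} gives $r\geq3$. The operator $T(X)=MX+XM$ is self-adjoint for the
pairing $\tr(XY)$, and $2H_M=\tr(XT(X))+2\tr(DMX)$. Let $\kappa=\dim\ker T$, and let $\pi$
be the rank of the pairing $\tr(DMX)$ between diagonal matrices $D$ and $X\in\ker T$.
Completing the square on a complement of $\ker T$ gives
\begin{equation}\label{eq:rank1}
\rank H_M\ge r^2-\kappa+2\pi.
\end{equation}
If $DM=T(Y_D)$ for some $Y_D$ depending linearly on $D$, it gives more precisely
\begin{equation}\label{eq:rank2}
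\rank H_M=r^2-\kappa+\rank Q,\qquad Q(D)=\tr(DMY_D).
\end{equation}
By \eqref{eq:rank1}, we are done whenever
\begin{equation}\label{eq:goal}
\kappa-2\pi\le(r-3)^2-2.
\end{equation}

Suppose $M$ has $3+u$ nonzero eigenvalues and $z=r-3-u$ zero eigenvalues. For each
pair $\{\alpha,-\alpha\}$ of opposite nonzero eigenvalues, let $1\le a\le b$ be their
multiplicities, and let $s=\sum a$ be the sum over all such pairs. None of the pairs
contains $\alpha_1$, so $\sum b\le u+2-s$. Cancelling $s$ opposite pairs leaves a list of
nonzero eigenvalues with sum zero, so $u\ge2s$ by Lemma \ref{lem:perron}. An element
of $\ker T$ maps the generalized $\alpha$-eigenspace to the generalized
$(-\alpha)$-eigenspace. Therefore
$$
\kappa\le z^2+2\textstyle\sum ab\le z^2+2s(u+2-s),
$$
which we rewrite as
$$
(r-3)^2-2-\kappa\ \ge\ 2zu+(u-s)^2+(s-2)^2-6.
$$
Given $u\ge2s$, the right side is negative only if $u=0$, or if $z=0$ and $(r,s)$ is one
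of $(4,0)$, $(5,1)$, $(6,1)$, $(7,2)$. When $z=0$, the matrix $M$ is invertible, so $M^2>0$
by \eqref{eq:stress}. We treat these cases in turn, writing $S=M^2$.

\medskip\noindent\textbf{Case 1: $u=0$.}
In a suitable basis $M=M_1\oplus M_0$, where $M_0$ is nilpotent and $M_1$ is an invertible
$3{\times}3$ matrix of trace zero with no opposite eigenvalues. As $M_0$ is similar to
$-M_0$, the number $\kappa$ is the dimension of the centralizer of $M_0$. If $M_0\ne0$, this
is at most $z^2-2$, and \eqref{eq:goal} holds. So assume $M_0=0$. Then $r^2-\kappa=6r-9$, and
we must gain $2$ from \eqref{eq:rank2}.

Write $D$ in blocks in the same basis, with first block column $(\bar D,D')$, and let
$T_1(X)=M_1X+XM_1$. We can take for $Y_D$ the matrix with first block column
$(T_1^{-1}(\bar DM_1),D')$ and second block column zero. Then
$Q(D)=\tr(\bar DM_1T_1^{-1}(\bar DM_1))$, while $\tr(M_1\bar D)=\tr(MD)=0$. We claim that, with
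$\delta=\det M_1$,
\begin{equation}\label{eq:Q3}
2\delta\,Q(D)=(\tr SD)^2-2\tr(SDSD).
\end{equation}
This is an identity in pairs $(M_1,\bar D)$ with $\delta\neq0$ and $\tr M_1=\tr(M_1\bar D)=0$. By
continuity and conjugation, it suffices to check it for
$M_1={\rm diag}(\alpha_1,\alpha_2,\alpha_3)$. Below, $\{i,j,k\}=\{1,2,3\}$ when all three occur.
For $i\ne j$ we have $\alpha_i+\alpha_j=-\delta/(\alpha_i\alpha_j)$. Putting $y_i=\alpha_i\bar D_{ii}$, we get
$$
2\delta\,Q(D)=2\delta\sum_{i,j}\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}\bar D_{ij}\bar D_{ji}
=-2\tr(SDSD)+\sum_i(2\alpha_i^2+\alpha_j\alpha_k)\,y_i^2.
$$
Since $\sum y_i=0$, we have $2y_iy_j=y_k^2-y_i^2-y_j^2$. Together with $\sum\alpha_i=0$, this
shows that the last sum is $(\sum\alpha_iy_i)^2=(\tr SD)^2$, which proves \eqref{eq:Q3}.

In the original basis, \eqref{eq:Q3} says that $2\delta Q$ has the matrix
$(S_{hh}S_{kk}-2S_{hk}S_{kh})$. It vanishes unless both $h$ and $k$ are in the core, where
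$S$ is positive, and its diagonal entries there are $-S_{hh}^2<0$. If it had rank one,
its entries would be $\pm S_{hh}S_{kk}$, and $S_{hk}S_{kh}>0$ would force all signs on the core
to be negative. Then $2\delta Q(I)=-(\tr S)^2\ne0$. But $Q(I)=\frac12\tr M_1=0$. Hence
$\rank Q\ge2$.

\medskip\noindent\textbf{Case 2: $z=0$ and $(r,s)=(4,0)$.}
Here $T$ is invertible and $r^2=6r-8$, so we must show that $Q\ne0$. Let
$t^4-c_2t^2-c_3t+\det M$ be the characteristic polynomial of $M$. The operators $L,R$ of
left and right multiplication by $M$ commute and are annihilated by this polynomial.
Expanding, we find
$$
(L+R)(L^3R+LR^3-L^2R^2-c_2LR+\det M)=2c_3\,LR.
$$
Now $T=L+R$ and $Q(D)=\tr(D\cdot LRT^{-1}(D))$. Since $M_{hh}=0$, it follows that
$$
2c_3\,Q(e_he_h^T)=\det M-S_{hh}^2.
$$
Suppose $Q=0$, and put $w_{hk}=M_{hk}M_{kh}$. The four positive numbers
$S_{hh}=\sum_kw_{hk}$ are then equal, so $w_{12}=w_{34}$, $w_{13}=w_{24}$ and $w_{14}=w_{23}$.
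Expanding the determinant gives
$$
(w_{12}+w_{13}+w_{14})^2=\det M=w_{12}^2+w_{13}^2+w_{14}^2-\Sigma,
$$
where $\Sigma\ge0$ is the sum of the products of entries along the six directed
$4$-cycles. Hence $\Sigma=0$ and, after relabeling, $w_{13}=w_{14}=0$. Since $S_{12}>0$ and
$S_{21}>0$, there are $k,l\in\{3,4\}$ with $M_{1k}M_{k2}M_{2l}M_{l1}>0$. If $k=l$, then
$w_{1k}>0$. If $k\ne l$, then $\Sigma>0$. Both are contradictions.

\medskip\noindent\textbf{Case 3: $z=0$ and $s\geq1$.}
If $Mv=\alpha v$ and $M^Tw=-\alpha w$, then $X=vw^T$ lies in $\ker T$, and
$\tr(DMX)=\alpha\sum_hD_{hh}v_hw_h$.

First let $s=1$ and $r\in\{5,6\}$. There is one opposite pair, and one member $\alpha$ of it
is simple, with eigenvector $v$. Let $e=\dim\ker(M^T+\alpha I)$. Then $\kappa=2e$. The map
$w\mapsto(v_hw_h)_h$ on $\ker(M^T+\alpha I)$ has rank at most $\pi$, and its kernel has
dimension at most $r-4$ by Lemma \ref{lem:disjoint}. So $\kappa-2\pi\le2(r-4)$, which
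implies \eqref{eq:goal}.

Finally let $(r,s)=(7,2)$. We have $\kappa\le16$, and we need $\kappa-2\pi\le14$. If $\kappa\ge15$,
there is a single opposite pair, it has $(a,b)=(2,4)$, and in at least one direction
every linear map between the two generalized eigenspaces anticommutes with $M$. So
both are true eigenspaces. As $2+4>r-3$, Lemma \ref{lem:disjoint} gives $\pi\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}(a)--(c)]
If $q\notin\partial\MM$, it has a positive factorization, for which $F_0$ is a neighborhood
of $I$. Proposition \ref{prop:reduce} with $\beta=0$ gives $(2\lambda,\theta)=(d_0,1)$.

Now let $q\in\partial\MM$, and let $(A,B)$ be any factorization. By Lemma
\ref{lem:interior}, it has at least one constraint, and the constraints are never
simultaneously positive near $I$. By Gordan's theorem of the alternative, a multiplier
exists. Hence $r\ge3$ by Proposition \ref{prop:rank}, which completes (a). By the same
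proposition, Theorem \ref{thm:hessian} applies with $\rho=6r-7$. Proposition
\ref{prop:reduce}(a) then gives $2\lambda\ge d_0+(6r-7)/2$. With Corollary
\ref{cor:rigid}, this proves (c).

For (b), it suffices to show that $(A,B)$ is infinitesimally rigid when $r=3$. This is
known \cite[Lemma 4.3]{MSS}, \cite[Example 3.2]{KK}, and we include a short proof. The
stress $M$ of a multiplier is invertible by Lemma \ref{lem:perron}. So $M^2>0$, and all
off-diagonal entries of $M$ are positive. For a motion $X$, we have
$(MX)_{hh}=(\Lambda AX)_{hh}\ge0$ and $(XM)_{hh}=(XB\Lambda')_{hh}\le0$. As the two traces agree,
all these numbers vanish. Thus the matrix $(X_{hk}M_{kh})$ has zero diagonal and zero row
and column sums, so it is a multiple of
\begin{equation}\label{eq:skew}
\Xi_0=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
\end{equation}
If $X\neq0$, this sign pattern makes all off-diagonal entries of $X^2$ positive. Along
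the curve $g=e^{tX}$, each constraint then has nonnegative first derivative and positive
second derivative at $t=0$. This yields a positive factorization, a contradiction.
\end{proof}

\section{Extremal Tables and Related Models}\label{sec:apps}

In this section, we construct the tables promised in Theorem \ref{thm:gap}(d) and give
some consequences. The first lemma makes the problem local. The device of appending
positive rows and columns is due to Krone and Kubjas \cite[Corollary 4.7]{KK}.

\begin{lem}\label{lem:append}
Let $A_0,B_0$ be nonnegative matrices of inner dimension $r$ with $A_0B_0>0$, and let $U$
be a neighborhood of $I$. Form $A$ by appending the rows of the matrix $K_r$ from
\eqref{eq:K} to $A_0$, and $B$ by appending its columns to $B_0$. Then $AB$ is positive of
rank $r$. For small $\eta$, each of its factorizations is, up to rescaling and
permutation, of the form $(Ag,g^{-1}B)$ with $g\in U$. This remains true if further
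positive rows and columns are appended.
\end{lem}
\begin{proof}
The matrix $K_r$ is positive and invertible, which gives the first claim. Suppose
$K_rg\ge0$ and $g^{-1}K_r\ge0$, and rescale so that the columns of $g$ sum to one. Then
$K_rg$ and $g^{-1}K_r$ are column stochastic, and their product tends to $I$ as $\eta\to0$.
So every limit point of such matrices $g$ is stochastic with stochastic inverse, hence
a permutation matrix. The lemma follows by compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}(d)]
We specify $A_0$ and $B_0$, apply Lemma \ref{lem:append}, and let $q$ be $AB$ divided by the
sum of its entries. The constraints of $(A,B)$ are those of $(A_0,B_0)$.

\medskip\noindent\textbf{The upper bound.}
Let $A_0$ have the rows $\one-e_h\pm\frac12e_k$ for $h\neq k$, and let $B_0$ have the columns
$\one-e_h$. For a motion $X$, the $h$-th column sum is at least $|X_{kh}|/2$ for each $k$,
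and all row sums are nonpositive. Hence $X=0$. As in the proof of Corollary
\ref{cor:rigid}, the point $I$ is then isolated in $F_0$ within the slice. So the
factorization of $q$ is unique up to rescaling and permutation, and $\lambda=d/2$. By
Theorem \ref{thm:gap}(a), $q\in\partial\MM$.

\medskip\noindent\textbf{The lower bound.}
Let $A_0$ be the $6{\times}r$ matrix
$$
\left(\begin{array}{ccc|cccc}
0&1&1&0&0&\cdots&0\\
1&0&1&0&0&\cdots&0\\
1&1&0&0&0&\cdots&0\\ \hline
0&1&20&2&1&\cdots&1\\
1&0&11&1&1&\cdots&1\\
11&1&0&1&1&\cdots&1
\end{array}\right),
$$
and let $W$ be its upper left block. Obtain $B_0^T$ from $A_0$ by moving columns $1,2,3$ to
positions $2,3,1$. Every row of $A_0$ and of $B_0^T$ has two positive entries among the
first three, so $A_0B_0>0$. Lemma \ref{lem:append} gives tables of all sizes $m,n\ge r+6$.

Write a matrix in the slice as
$$
g=\begin{pmatrix}I&0\\0&P\end{pmatrix}+X,\qquad
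X=\begin{pmatrix}\Xi&x\\-y&0\end{pmatrix},
$$
where $\Xi$ is $3{\times}3$ with zero diagonal. Let $x_4,\ldots,x_r\in\R^3$ be the columns of $x$
and $y_4,\ldots,y_r\in\R^3$ the rows of $y$. No constraint involves the lower right block of
$g$ or of $g^{-1}$. The other three blocks of $g^{-1}$ are
\begin{equation}\label{eq:inverse}
I-\Xi+\Xi^2-xP^{-1}y+O(|X|^3),\quad -xP^{-1}+O(|X|^2),\quad P^{-1}y+O(|X|^2).
\end{equation}
Thus each constraint equals its linear part, which depends only on $X$, up to an error
$O(|X|^2+|X||P-I|)$. Six of the constraints are the off-diagonal column sums of the
upper left block of $g$ and the off-diagonal row sums of that of $g^{-1}$. We call them
\emph{basic}. For these the error is $O(|X|^2)$, and their sum is
\begin{equation}\label{eq:basic}
\tr\big(W(\Xi^2-xP^{-1}y)\big)+O(|X|^3).
\end{equation}

Suppose $X$ is a motion. The linear parts of the basic constraints sum to zero, so
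they all vanish and $\Xi=s\,\Xi_0$ with $\Xi_0$ as in \eqref{eq:skew}. The remaining conditions
on $y$ are
\begin{equation}\label{eq:cone}
Wy_k\ge0,\quad y_{41}+\sum_{k\ge4}y_{k1}\le-19s,\quad
\sum_{k\ge4}y_{k2}\le10s,\quad\sum_{k\ge4}y_{k3}\le10s.
\end{equation}
Those on the $x_k$ are the same with coordinates $1,2,3$ replaced by $2,3,1$. Put
$\bar y_k=Wy_k\geq0$, so that $2y_{k1}=\bar y_{k2}+\bar y_{k3}-\bar y_{k1}$, and let $R$ be the sum of all
$\bar y_{kj}$ other than $\bar y_{41}$. From \eqref{eq:cone} we get $\sum_k\bar y_{k1}\le20s$ and
$$
38s\le2\sum_k\bar y_{k1}-R\le\min(40s-R,\ 2\bar y_{41}+R).
$$
Hence $R\le2s$ and $18s\le\bar y_{41}\le20s$. Likewise, the vectors $\bar x_k=Wx_k\geq0$ satisfy
$18s\le\bar x_{42}\le20s$, and their other coordinates sum to at most $2s$. In particular,
$s>0$ unless $X=0$. The matrix $W^{-1}$ has entries $-\frac12$ on the diagonal and $\frac12$
elsewhere, so
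$$
\tr(Wxy)=\sum_k\bar x_k^TW^{-1}\bar y_k\ge\tfrac12\,(18^2-20\cdot2-2\cdot20-2\cdot2)\,s^2=120s^2.
$$
Since $\tr(W\Xi^2)=6s^2$, we conclude that $\tr(W(\Xi^2-xy))<0$ for every nonzero motion $X$
of this shape.

Suppose now that a sequence in $F_0$ tends to $I$ with $X\neq0$. A subsequence of $X/|X|$
converges to a nonzero motion, so \eqref{eq:basic} is eventually negative along it,
which is impossible. Thus $X=0$ on $F_0$ near $I$, and there the constraints vanish. By
Lemmas \ref{lem:append} and \ref{lem:interior}, $q\in\partial\MM$.

It remains to bound the volume from below. Let $E$ be the space of matrices $X$ with
$\Xi\in\R\,\Xi_0$. It has dimension $6r-17$ and codimension $5$. Define $X^*\in E$ by $s=1$,
$y_4=(-9.6,\,9.8,\,9.8)$ and $y_k=\one/(10r)$ for $k\ge5$, with the $x_k$ obtained by the cyclic
shift of coordinates. Then all inequalities \eqref{eq:cone}, and their analogs for $x$,
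are strict. Take $P$ near $I$ and
$$
X=\sqrt\eps\,X'+\eps X'',\qquad X'\in E\text{ near }X^*,\quad X''\in E^\perp,\ |X''|\le1.
$$
For small $\eps$, the basic constraints are $O(\eps)$ and the others are positive. Therefore,
for every neighborhood $U$ of $I$,
$$
\vol(U\cap F_{C\eps})\ge c_U\,\eps^{5+(6r-17)/2}=c_U\,\eps^{(6r-7)/2}.
$$
Proposition \ref{prop:reduce}(b) gives $\lambda\le d_0/2+(6r-7)/4$, and equality holds by (c).
\end{proof}

\begin{example}
Let $m=n=4$ and $r=3$, so that $d_0=14$ and $d=20$. For $0<b<1$, consider the rank three table
$$
q(b)=\frac1{8(1+b)}\begin{pmatrix}1&1&b&b\\1&b&1&b\\b&1&b&1\\b&b&1&1\end{pmatrix}.
$$
It lies in $\MM$ if and only if $b\geq b_0=\sqrt2-1$ \cite[Example 2.1]{KRS}, so
$q(b_0)\in\partial\MM$. For $b>b_0$, it equals $K_4\,q(b_0)K_4$ for some $\eta>0$, so it has a
positive factorization. Thus $\lambda=7$ for $b_0<b<1$, while $\lambda=10$ at $b=b_0$. At this last
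table, the classical BIC with its full count of $20$ parameters gives the correct
penalty, although the model has dimension $14$. \qed
\end{example}

We end with two other factorization models. In each, the learning coefficient is half
the threshold of the ideal generated by the entries of $AB$ minus the true matrix
\cite{HME,Hay}.

\begin{cor}
Let $q\in\MM$ be positive of rank $r$, with learning coefficient $\lambda$.
\begin{enumerate}
\item[a.] Nonnegative matrix factorization of inner dimension $r$, with true matrix $cq$
and entries of $A,B$ in $[0,L]$ where $L>\sqrt c$, has learning coefficient $\lambda+1/2$.
\item[b.] Latent Dirichlet allocation with $r$ topics, where $A,B$ are column stochastic
and the true matrix is $q$ with normalized columns, has learning coefficient
$\lambda-(n-1)/2$.
\end{enumerate}
Hence both models have the same sharp gap as in Theorem \ref{thm:gap}.
\end{cor}
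\begin{proof}
We use that thresholds add for sums of ideals in disjoint variables
\cite[Proposition 3.7]{Lin}. In (a), local coordinates along the fiber are given by the
column sums of $A$, the entry sum $c'$ of $AB$, and $\omega\in\Omega$. The ideal becomes
$\langle c'-c\rangle+\langle p(\omega)-q\rangle$. The bound $L$ can only raise local thresholds, and it
is inactive at the points of the fiber where all column sums of $A$ equal $\sqrt c$. In (b),
adjoin a distribution $u\in\Delta_{n-1}$ on the columns. Near the fiber, the relation
$t_hb_{hj}=B_{hj}u_j$ identifies $(A,B,u)$ with $\omega$. Under this identification,
$\langle p-q\rangle$ is the sum of the ideal of the model and the ideal $\langle u-q^T\one\rangle$,
which has threshold $(n-1,1)$.
\end{proof}

In particular, for $r\geq3$ the formula $r(m+n-r)/2$ of \cite{HME} holds at a positive true
matrix of rank and nonnegative rank $r$ if and only if that matrix has strictly positive
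factors. Otherwise the formula is too small by at least $(6r-7)/4$.

\end{document}
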